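\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Cone}{\mathcal C}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Sharp Switch-Off Times for \texorpdfstring{$\ell^1$}{l1}-Optimal Control of Exponentially Stable Semiautonomous Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how late an $\ell^1$-penalised optimal control of a semiautonomous neural ODE can act when the target is already exponentially stable. The drift decreases a norm at rate $\gamma$ and has one-sided Lipschitz constant $L$ in that norm, the gain is bounded, and the state cost is a positive definite quadratic form. First, optimal states satisfy an exponential turnpike estimate, and on a horizon $T$ the control switches off by time $O(1)$, $\gamma^{-1}\log T+O(1)$ or $(1-\gamma/L)T+O(1)$, according as $L<\gamma$, $L=\gamma$ or $L>\gamma$. Second, three-dimensional ReLU networks of width four attain the last two bounds up to an additive constant, from fixed initial states if $L>\gamma$ and from horizon-dependent ones if $L=\gamma$. Their optimal control is unique, explicit and never at full amplitude. Third, for an open set of autonomous bias-free ReLU drifts and suitable horizon-dependent initial states, every optimal control stays off for a fixed fraction of the horizon and acts only afterwards. Finally, among Lipschitz activations with piecewise uniformly continuous derivative, stability guarantees a switch-off time bounded uniformly in the horizon and in small initial states if and only if the activation has no corner.
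\end{abstract}

\end{frontmatter}

\section{Introduction}

A neural ordinary differential equation \cite{chen} is an evolution equation whose vector field is a neural network. In the \emph{semiautonomous} model (SA-NODE) of Li, Liu, Liverani and Zuazua \cite{li}, the weights are constant and the field is
\begin{equation}\label{eq:net}
f(y,t)=\sum_{i=1}^P W_i\circ\sigma(A_i^1y+A_i^2t+B_i),
\end{equation}
where $\circ$ is the componentwise product and $P$ is the width.

Esteve-Yag\"ue and Geshkovski \cite{eg} proved that, for neural ODEs without drift, an $\ell^1$ penalty makes optimal controls act at full amplitude up to a time $T^*$ and vanish afterwards. When the target can be reached exactly, $T^*$ is bounded independently of the horizon $T$. Jha and George \cite{jg} announce this one-sided sparsity, together with an exponential turnpike property, for controlled SA-NODEs with drift,
\begin{equation}\label{eq:sys}
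\dot y=f(y,t)+G(y,t)u,\qquad y(0)=y_0.
\end{equation}
The version of \cite{jg} available to us ends after its introduction and does not list hypotheses. We therefore fix a standard formulation and use no result of that paper.

We ask how far such a statement can hold in a very favourable case: the drift alone brings the state to the target at an exponential rate $\gamma$. The turnpike property then holds, and one expects the control to stop once the state is small. This expectation can fail. Suppose that nearby trajectories separate at rate $L$. An impulse of size $\delta$ at time $t$ has a price of order $\delta$. It can move the final state by $\delta e^{L(T-t)}$, at a time when the gradient of the cost has order $e^{-\gamma T}$. So it may be profitable whenever $L(T-t)>\gamma T$. A smooth drift cannot sustain such separation near an exponentially stable equilibrium. A bias-free ReLU drift can, because it looks the same at every scale.

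\medskip
\noindent\textbf{Contributions.}
We take a quadratic state cost and a bounded gain, and measure $\gamma$ and $L$ in a common norm. We prove:
\begin{itemize}
\item a \emph{trichotomy}: up to an additive constant, $T^*$ is at most $0$, $\gamma^{-1}\log T$ or $(1-\gamma/L)T$ for $L<\gamma$, $L=\gamma$ or $L>\gamma$, with corresponding decay rates for the remaining control effort (Theorem~\ref{thm:upper});
\item \emph{matching lower bounds} for $L\ge\gamma$, obtained by solving a nonconvex ReLU problem exactly, with an initial state that is independent of $T$ when $L>\gamma$ (Theorem~\ref{thm:exact});
\item a \emph{robust reversal of one-sided sparsity}: for an open set of autonomous bias-free ReLU drifts and suitable $T$-dependent initial states, optimal controls are off for a time proportional to $T$ and act later (Theorem~\ref{thm:robust});
\item a \emph{classification of activations}: among Lipschitz activations with piecewise uniformly continuous derivative, stability forces a uniform switch-off time exactly when there is no corner (Theorem~\ref{thm:act}).
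\end{itemize}
The upper bounds allow time-dependent networks. The examples are autonomous and fully actuated.

\subsection{Related literature}

Besides \cite{eg,jg}, the closest work is that of Casas and Kunisch \cite{ck}. For parabolic equations with polynomial nonlinearities, they show that sparse optimal controls shut down near a stable steady state. Part (i) of Theorem~\ref{thm:act} is a finite-dimensional counterpart of their result. Theorem~\ref{thm:exact} shows that the principle fails for Lipschitz dynamics.

Optimal controls with bounded support are also known for discounted eikonal dynamics \cite{kkr} and for hyperbolic linear systems in continuous time \cite{ak} and discrete time \cite{oin}. The last paper notes that a neutral eigenvalue allows the input to be postponed indefinitely. In our examples every free trajectory decays exponentially, and late action is forced. Horizon-independent effort bounds for stable bilinear systems appear in \cite{ed}, singular $L^1$ extremals of smooth systems in \cite{abm}, and a different infinite-horizon pathology of piecewise affine systems in \cite{chd}. For turnpike theory see \cite{tz} and, for Lipschitz dynamics, \cite{egpz}. We know of no earlier example of unbounded switch-off times for an exponentially stable drift with bounded gain.

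Several of our tools are classical. The splitting of an integral in Section~\ref{sec:upper} is the device that gives H\"older continuity of discounted value functions \cite[Chapter~III]{bcd}. Maximum-norm one-sided Lipschitz constants of neural networks are studied in \cite{dpb}. We also use Mangasarian's sufficiency argument \cite{man}, Wa\.zewski's shooting argument \cite{waz} and Clarke's maximum principle \cite{clarke}.

\medskip
\noindent\textbf{Organisation.}
The problem and hypotheses are in Section~\ref{sec:formulation}, the theorems in Section~\ref{sec:main}, and their proofs in Section~\ref{sec:proofs}. Section~\ref{sec:example} works out one instance and lists what remains open.

\section{Problem formulation}\label{sec:formulation}

Let $\sigma:\R\to\R$ be globally Lipschitz, and let $f$ and the $m$ columns of $G$ be networks of the form \eqref{eq:net} on $\R^d$. We write $s_+=\max\{s,0\}$ for the ReLU. A network is \emph{homogeneous} if $\sigma(s)=s_+$ and all $A_i^2$ and $B_i$ vanish. Given $\lambda,M>0$ and a symmetric positive definite matrix $Q$, we minimise
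\[
J_T(u)=\int_0^T\big(\ell(y(t))+\lambda|u(t)|_1\big)\,dt,\qquad \ell(y)=\tfrac12y^\top Qy,
\]
subject to \eqref{eq:sys}, over measurable controls with $|u(t)|_1\le M$. Minimisers exist by the direct method. The \emph{remaining effort} and the \emph{switch-off time} of a control are
\[
E(t)=\int_t^T|u(s)|_1\,ds,\qquad T^*=\min\{t\in[0,T]:E(t)=0\}.
\]

Fix a norm $\|\cdot\|$ on $\R^d$, and put
\[
[v,w]=\lim_{\varepsilon\downarrow0}\frac{\|v+\varepsilon w\|-\|v\|}{\varepsilon}.
\]
This expression is sublinear in $w$, is unchanged by positive scaling of $v$, and satisfies $|[v,w]|\le\|w\|$. For an absolutely continuous curve, $\frac{d}{dt}\|v\|=[v,\dot v]$ almost everywhere.

Let $\Ball_R$ be the open ball of radius $R\in(0,\infty]$ about $0$. Our hypotheses, with constants $\gamma,\Gamma>0$ and $L\ge0$, are that for all $y,y'\in\Ball_R$, $t\ge0$ and $u\in\R^m$,
\begin{align}
[y,f(y,t)]&\le-\gamma\|y\|,\tag{H1}\\
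[y-y',f(y,t)-f(y',t)]&\le L\|y-y'\|,\tag{H2}\\
\|G(y,t)u\|&\le\Gamma|u|_1.\tag{H3}
\end{align}
By (H1), $f(0,t)=0$ and free trajectories in $\Ball_R$ decay at least like $e^{-\gamma t}$. Thus $(0,0)$ is the unique optimal stationary pair. Every network satisfies (H2) for some $L$.

Set $K=\Gamma\max_{\|y\|=1}\ell(y)/(2\gamma\lambda)$. A radius $\rho>0$ is \emph{admissible} if $\rho+K\rho^2<R$. When $R=\infty$, every radius is admissible.

All our examples use
\begin{equation}\label{eq:setting}
\begin{gathered}
y=(x,h,z)\in\R^3,\qquad \|y\|=\max\{|x|,|h|,|z|\},\qquad G=I_3,\\
\ell(y)=\tfrac12(x^2+h^2+z^2+xz).
\end{gathered}
\end{equation}
A constant gain is a network with zero inner weights, and (H3) holds with $\Gamma=1$.

\section{Main results}\label{sec:main}

For $L>\gamma$ we write $\kappa_*=2\gamma L/(L-\gamma)$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume \textup{(H1)--(H3)} and let $\rho$ be admissible. There are $C,c>0$, depending only on $\gamma,L,\Gamma,\lambda,Q,\rho$ and the norm, such that for all $T>0$ and $\|y_0\|\le\rho$, every optimal pair satisfies $\|y(t)\|\le Ce^{-\gamma t}$ on $[0,T]$ and:
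\begin{enumerate}
\item[(i)] if $L<\gamma$, then $T^*\le C$;
\item[(ii)] if $L=\gamma$, then $T^*\le\gamma^{-1}\log(1+T)+C$ and $E(t)\le C\exp(-ce^{\gamma t})$;
\item[(iii)] if $L>\gamma$, then $T^*\le(1-\gamma/L)T+C$ and $E(t)\le Ce^{-\kappa_*t}$.
\end{enumerate}
\end{theorem}

For $L\ge\gamma$ put $a=L+\gamma$ and $b=\gamma/(2a)$. Let $\kappa=\kappa_*$ if $L>\gamma$, and $\kappa=2\gamma$ if $L=\gamma$. Define
\begin{equation}\label{eq:exact}
f(y)=\big(-\gamma x,\ -\kappa h,\ Lz+2a(bh-z)_+-2a(z-x/2)_+\big).
\end{equation}
Since $s=s_+-(-s)_+$, this is a homogeneous network of width four.

\begin{theorem}[Sharpness]\label{thm:exact}
In the setting \eqref{eq:setting}, the drift \eqref{eq:exact} satisfies \textup{(H1)} and \textup{(H2)} with $R=\infty$. Let $\lambda,M>0$ and $0<x_0\le\lambda\gamma/16$. There is $h_*>0$, depending continuously on $x_0$, with the following properties.
\begin{enumerate}
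\item[(i)] Let $L>\gamma$, and fix $y_0=(x_0,h_0,z_0)$ with $0<h_0\le h_*$ and $0\le z_0\le bh_0$. There is $t_1\ge0$ such that, for all large $T$, the unique optimal control is
\begin{equation}\label{eq:opt}
u(t)=-(L+\kappa)bh_0e^{-\kappa t}\,\mathbf 1_{(t_1,T^*)}(t)\,e_3,
\end{equation}
and
\[
|T^*-(1-\gamma/L)T|\le C,\qquad E(t)\ge ce^{-\kappa_*t}\quad(0\le t\le T^*-1).
\]
For $T=\infty$, the unique optimal control is \eqref{eq:opt} with $T^*=\infty$.
\item[(ii)] Let $L=\gamma$, $h_0=h_*e^{-2\gamma T}$ and $y_0=(x_0,h_0,bh_0)$. For all large $T$, the unique optimal control is \eqref{eq:opt} with $t_1=0$, and
\[
|T^*-\gamma^{-1}\log T|\le C,\qquad E(t)\ge\exp(-Ce^{\gamma t})\quad\text{at }t=T^*-1.
\]
\end{enumerate}
In both cases $\sup_t|u(t)|_1<M$, and $C,c>0$ are independent of $T$.
\end{theorem}

\begin{remark}
The initial states in (i) form a set with nonempty interior. The problem is strictly dissipative with zero storage function. Its optimal state and control decay exponentially, uniformly in $T$, and the adjoint state constructed in the proof is bounded by $\lambda$. Hence dissipativity, an exponential turnpike and a uniform adjoint bound together imply neither full amplitude nor a bounded switch-off time. Since \eqref{eq:opt} uses only the third input, it is also optimal for the single-input gain $G=e_3$.
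\end{remark}

The control \eqref{eq:opt} holds the state on a kink of the network, and this relies on an exact alignment of the weights. Late action does not require such an alignment. In the setting \eqref{eq:setting}, say that a drift has \emph{delay} $\alpha\in(0,1)$ if the following holds. For all $\lambda,M,\rho>0$ and all sufficiently large $T$, there is an initial state with $\|y_0\|\le\rho$ from which every optimal control vanishes a.e.\ on $[0,\alpha T]$ but not a.e.\ on $[0,T]$. In particular, $T^*>\alpha T$.

\begin{theorem}[Robust delay]\label{thm:robust}
Let $L>\gamma>0$ and $0<\alpha<1-\gamma/L$. There is a homogeneous network of width eight on $\R^3$ that satisfies \textup{(H1)} and \textup{(H2)} with $R=\infty$, such that every homogeneous network with sufficiently close weights $(W_i,A_i^1)$ satisfies \textup{(H1)} with $R=\infty$ and has delay $\alpha$.
\end{theorem}

A Lipschitz function $\sigma$ has \emph{piecewise uniformly continuous derivative} if $\sigma'$ exists outside a finite set and is uniformly continuous on each complementary interval. A \emph{corner} is a point where the one-sided derivatives differ. ReLU, leaky ReLU, hard tanh and SELU have corners, while tanh, the sigmoid, softplus and GELU do not.

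\begin{theorem}[Activations]\label{thm:act}
Let $\sigma$ be Lipschitz with piecewise uniformly continuous derivative.
\begin{enumerate}
\item[(i)] Suppose that $\sigma$ has no corner. For every system \eqref{eq:sys} satisfying \textup{(H1)} and \textup{(H3)}, and every admissible $\rho$, there is $C$ such that $T^*\le C$ for all $T$, all $\|y_0\|\le\rho$ and all optimal controls.
\item[(ii)] Suppose that $\sigma$ has a corner. For all $L>\gamma>0$ and $0<\alpha<1-\gamma/L$, some autonomous $\sigma$-network on $\R^3$ of width at most $17$ satisfies \textup{(H1)} and \textup{(H2)} on a ball $\Ball_R$ and has delay $\alpha$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

The positive constants $C,c$ may change from line to line and never depend on $T$. We write
\[
\phi(S)=\int_0^Se^{(L-\gamma)s}\,ds.
\]

\subsection{The upper bounds}\label{sec:upper}

\begin{lemma}\label{lem:turnpike}
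Assume \textup{(H1)} and \textup{(H3)}, and let $\|y_0\|\le\rho$ with $\rho$ admissible. Every optimal pair satisfies, on $[0,T]$,
\[
\|y(t)\|\le\rho+K\rho^2,\qquad \Gamma E(t)\le K\|y(t)\|^2,\qquad \|y(t)\|\le Ce^{-\gamma t}.
\]
\end{lemma}

\begin{proof}
Let $w$ be the free trajectory with $w(t)=y(t)$. Replacing $u$ by zero after time $t$ cannot lower the cost, so
\begin{equation}\label{eq:compare}
\lambda E(t)\le\int_t^T\big(\ell(w)-\ell(y)\big)\,ds.
\end{equation}
Put $r=\|y\|$. If $r(t)<R$, then $\|w(s)\|\le r(t)e^{-\gamma(s-t)}$, and \eqref{eq:compare} gives $\Gamma E(t)\le Kr(t)^2$ and $\int_t^Tr^2\le Cr(t)^2$. While $y\in\Ball_R$ we have $\dot r\le-\gamma r+\Gamma|u|_1$, and hence
\begin{equation}\label{eq:step}
r(s)\le e^{-\gamma(s-t)}r(t)+Kr(t)^2\qquad(s\ge t).
\end{equation}
Taking $t=0$ shows that $y$ never leaves $\Ball_R$. This proves the first two claims.

Fix $\varepsilon>0$ with $e^{-\gamma}+K\varepsilon<1$. Since $\int_0^Tr^2\le C$, either $T\le C$, in which case we are done, or $r(t_0)\le\varepsilon$ for some $t_0\le C$. By \eqref{eq:step}, the numbers $r_k=r(t_0+k)$ satisfy $r_{k+1}\le r_k(e^{-\gamma}+Kr_k)$. They therefore decay geometrically, and
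\[
r_k\le\varepsilon e^{-\gamma k}\prod_{j<k}(1+Ke^\gamma r_j)\le Ce^{-\gamma k}.
\]
Inequality \eqref{eq:step} covers the intermediate times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With $w$ as above, Lemma~\ref{lem:turnpike} and (H1)--(H3) give
\[
\|w(t+s)\|\le Ce^{-\gamma(t+s)},\qquad \|w(t+s)-y(t+s)\|\le\Gamma E(t)e^{Ls}.
\]
Since $\ell$ is convex and nonnegative, $\ell(w)-\ell(y)\le C\|w\|\min\{\|w-y\|,\|w\|\}$. Thus \eqref{eq:compare} yields
\begin{equation}\label{eq:key}
E(t)\le C_0\int_0^{T-t}\min\big\{E(t)e^{-\gamma t+(L-\gamma)s},\ e^{-2\gamma(t+s)}\big\}\,ds.
\end{equation}
If $t<T^*$, we can divide by $E(t)$ and obtain $e^{\gamma t}\le C_0\phi(T-t)$. In the three cases, $\phi(T-t)$ is at most $1/(\gamma-L)$, $T$ and $e^{(L-\gamma)(T-t)}/(L-\gamma)$, respectively. The three bounds on $T^*$ follow.

For $L\ge\gamma$, choose $S$ with $C_0e^{-\gamma t}\phi(S)=1/2$. In \eqref{eq:key}, use the first entry of the minimum for $s\le S$ and the second for $s>S$. This gives $E(t)\le Ce^{-2\gamma(t+S)}$. If $L=\gamma$, then $S=e^{\gamma t}/(2C_0)$. If $L>\gamma$, then $S\ge\gamma t/(L-\gamma)-C$. These are the stated bounds on $E$.
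\end{proof}

\subsection{An exactly solvable network}

The next lemma verifies the hypotheses for both of our constructions.

\begin{lemma}\label{lem:family}
Let $\kappa\ge\gamma$, $a=L+\gamma$ and $f=(-\gamma x,-\kappa h,F)$, where
\[
F(y)=Lz-\sum_jc_j\nu_j\big(\nu_jz-w_j(x,h)\big)_+,\qquad c_j>0,\quad\nu_j=\pm1.
\]
Suppose that the $w_j$ are linear with $|w_j(x,h)|\le\frac12\max\{|x|,|h|\}$, and that $\sum_{\nu_j=\nu}c_j\ge2a$ for both signs $\nu$. Then \textup{(H1)} and \textup{(H2)} hold on $\R^3$ in the maximum norm.
\end{lemma}

\begin{proof}
For $v\ne0$ we have $[v,w]=\max\{\sgn(v_i)w_i:|v_i|=\|v\|\}$. Only the third coordinate needs an argument. If $|z|=\|y\|>0$, then $\nu_jz-w_j$ is at least $|z|/2$ when $\nu_j=\sgn z$, and is negative otherwise. Hence $\sgn(z)F\le(L-a)|z|=-\gamma|z|$.

If $z-z'=\|y-y'\|>0$, the increment of $\nu_jz-w_j$ from $y'$ to $y$ has the sign $\nu_j$. So no term $\nu_j(\nu_jz-w_j)_+$ decreases, and $F(y)-F(y')\le L(z-z')$. The opposite sign follows by exchanging $y$ and $y'$.
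\end{proof}

The lemma applies to \eqref{eq:exact}, which we consider for the rest of this subsection. Note that $2ab=\gamma$, $b\le1/4$ and $\kappa\ge2\gamma$. Let $0<h_0\le x_0\le\lambda\gamma/16$ and $0\le z_0\le bh_0$, and put
\[
\bar x(t)=x_0e^{-\gamma t},\qquad\bar h(t)=h_0e^{-\kappa t}.
\]

\emph{The candidates.} Without control, $z$ increases while $0\le z\le b\bar h$. It therefore meets $b\bar h$ at a first time $t_1\in[0,\infty)$. For $\tau\in[t_1,\infty]$ define
\[
u^\tau=-(L+\kappa)b\bar h\,\mathbf 1_{(t_1,\tau)}e_3,\qquad y^\tau=(\bar x,\bar h,z^\tau),
\]
where $z^\tau$ is the free solution on $[0,t_1]$ and
\[
z^\tau(t)=b\bar h(t)\quad(t_1\le t\le\tau),\qquad z^\tau(t)=b\bar h(\tau)e^{L(t-\tau)}\quad(t\ge\tau).
\]
Then $y^\tau$ is the trajectory of $u^\tau$ as long as $z^\tau\le\bar x/2$.

For a horizon $s$ and $t_1\le\tau\le s$, set
\begin{equation}\label{eq:Psi}
\begin{aligned}
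\Psi_s(\tau)&=\int_\tau^se^{L(t-\tau)}\big(\tfrac12\bar x(t)+z^\tau(t)\big)\,dt\\
&=\tfrac12\bar x(\tau)\phi(s-\tau)+b\bar h(\tau)\frac{e^{2L(s-\tau)}-1}{2L},
\end{aligned}
\end{equation}
and put $\Psi_s(\tau)=0$ for $\tau>s$. Let
\[
\tau_s=\min\{\tau\ge t_1:\Psi_s(\tau)\le\lambda\}.
\]
If $\tau_s>t_1$, then $\Psi_s(\tau_s)=\lambda$ and $\tau_s<s$.

Let $0<\eta\le x_0/300$ satisfy $(L+\kappa)\eta<M$. We shall assume that, for all $s\in[0,T]$,
\begin{equation}\label{eq:small}
h_0\le\eta,\qquad\bar h(\tau_s)\le\eta e^{-2\gamma s},\qquad\bar h(\tau_s)e^{L(s-\tau_s)}\le\eta e^{-\gamma s}.
\end{equation}
All the $u^\tau$ then have amplitude less than $M$. Moreover,
\begin{equation}\label{eq:tiny}
0\le z^{\tau_s}(t)\le\eta e^{-\gamma t},\qquad\bar h(t)\le\eta e^{-\gamma t}\qquad(0\le t\le s).
\end{equation}
Indeed, $z^{\tau_s}\le b\bar h$ before $\tau_s$, while $e^{\gamma t}z^{\tau_s}(t)$ increases on $[\tau_s,s]$ and ends below $\eta$. In particular, $y^{\tau_s}$ is a trajectory on $[0,s]$.

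We first compare the candidate with trajectories that do not activate the concave neuron.

\begin{lemma}\label{lem:calibration}
Assume \eqref{eq:small} and let $0<s\le T$. If the trajectory of a control $u$ satisfies $z\le x/2$ on $[0,s]$, then
\[
J_s(u)-J_s(u^{\tau_s})\ge\int_0^s\Big(\ell(y-y^{\tau_s})+\frac\lambda4\big(|u_1|+|u_2|+(u_3)_+\big)\Big)\,dt.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_s$, $\bar u=u^\tau$ and $\bar y=y^\tau=(\bar x,\bar h,\bar z)$. Put $k=\bar z+\bar x/2\in[0,x_0]$. On $[0,s]$ define
\[
\theta=1\ \ (t<t_1),\qquad\theta=\frac{L+k/\lambda}{2a}\ \ (t_1<t<\tau),\qquad\theta=0\ \ (t>\tau).
\]
Then $\theta\in[0,1]$ is a subgradient of the ReLU at $b\bar h-\bar z$. Let $p$ solve $p(s)=0$ and
\begin{align*}
-\dot p_1&=-\gamma p_1+\bar x+\bar z/2,\\
-\dot p_2&=-\kappa p_2+\gamma\theta p_3+\bar h,\\
-\dot p_3&=(L-2a\theta)p_3+k.
\end{align*}
If $\tau<s$, then $p_3$ decreases on $[\tau,s]$ from $\Psi_s(\tau)\le\lambda$ to $0$. If $\tau>t_1$, then $p_3(\tau)=\lambda$, and the choice of $\theta$ gives $p_3=\lambda$ on $[t_1,\tau]$. Before $t_1$ the equation is $-\dot p_3=-(L+2\gamma)p_3+k$, which preserves $[0,\lambda]$ backward in time. Consequently,
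\[
0\le p_3\le\lambda,\qquad0\le p_1\le\frac{2x_0}\gamma\le\frac{3\lambda}4,\qquad0\le p_2\le\frac{\gamma\lambda+h_0}\kappa\le\frac{3\lambda}4,
\]
and $\lambda|\bar u|_1+p\cdot\bar u=0$.

Let $v=y-\bar y$. The last term of \eqref{eq:exact} vanishes on both trajectories, so the third component $F$ of $f$ satisfies
\[
F(y)-F(\bar y)\ge Lv_3+2a\theta(bv_2-v_3).
\]
Since $p_3\ge0$, it follows that
\[
\frac d{dt}(p\cdot v)\ge-\nabla\ell(\bar y)\cdot v+p\cdot(u-\bar u).
\]
Integrate, using $v(0)=0$, $p(s)=0$ and $\ell(y)-\ell(\bar y)=\nabla\ell(\bar y)\cdot v+\ell(v)$. We obtain
\[
J_s(u)-J_s(\bar u)\ge\int_0^s\big(\ell(v)+\lambda|u|_1+p\cdot u\big)\,dt.
\]
The bounds on $p$ finish the proof.
\end{proof}

This argument breaks down once a competitor crosses the plane $z=x/2$. We handle such a competitor by comparing it with the candidate for a shorter horizon, namely its own hitting time of that plane.

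\begin{proposition}\label{prop:global}
There is $\eta>0$, depending only on $\gamma,L,\lambda,M$ and continuously on $x_0$, such that under \eqref{eq:small} the control $u^{\tau_T}$ is the unique minimiser of $J_T$.
\end{proposition}

\begin{proof}
Let $u$ be a competitor. If $z\le x/2$ on $[0,T]$, Lemma~\ref{lem:calibration} gives $J_T(u)\ge J_T(u^{\tau_T})$. Equality forces $y=y^{\tau_T}$, and hence $u=u^{\tau_T}$.

Otherwise, let $s\in(0,T)$ be the first time at which $z=x/2$. Put $X=\bar x(s)$ and
\[
\Delta_0=\int_0^T(|u_1|+|u_2|),\qquad\Delta=\Delta_0+\int_0^s(u_3)_++\int_s^T|u_3|.
\]
We have $|x-\bar x|\le\Delta_0$ and $|h-\bar h|\le\Delta_0$ on $[0,T]$. We compare both $J_T(u)$ and $J_T(u^{\tau_T})$ with
\[
V=J_s(u^{\tau_s})+\frac12\int_s^T\bar x^2\,dt.
\]

\emph{Step 1: the competitor gains little after time $s$.} Whenever $z\le-\Delta_0$, we have $z\le x/2$, and so $F\ge(L+2\gamma)|z|+\gamma h\ge0$. Since $z(s)\ge-\Delta_0$, it follows that $z\ge-\Delta$ on $[s,T]$. Convexity of $\ell$ at $(\bar x,0,0)$ then gives
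\[
\ell(y)\ge\tfrac12\bar x^2+\bar x(x-\bar x)+\tfrac12\bar xz\ge\tfrac12\bar x^2-2\bar x\Delta\qquad\text{on }[s,T].
\]
As $2\int_s^T\bar x\le\lambda/8$, Lemma~\ref{lem:calibration} on $[0,s]$ yields
\begin{equation}\label{eq:gap}
J_T(u)\ge V+\int_0^s\ell(y-y^{\tau_s})\,dt+\frac\lambda8\Delta.
\end{equation}

\emph{Step 2: reaching the plane is costly.} We claim that
\[
J_T(u)\ge V+c_1X^2,\qquad c_1=\min\Big\{\frac\lambda{800x_0},\frac1{400L}\Big\}.
\]
If $\Delta\ge X/100$, this follows from \eqref{eq:gap} and $X\le x_0$.

Suppose that $\Delta<X/100$, and let $I=[s-1/L,s]\cap[0,s]$. By \eqref{eq:tiny}, $\gamma\le L$ and $\eta\le x_0/300$, both $z^{\tau_s}$ and $\bar h$ are at most $X/100$ on $I$. Hence $h\le X/50$ on $I$. Also $z(s)=x(s)/2\ge0.49X$, and
\[
\frac d{dt}z_+\le Lz_++\gamma h_++(u_3)_+.
\]
For $t\in I$, Gronwall's inequality gives $0.49X\le e\,(z_+(t)+0.03X)$, so $z(t)\ge0.15X$. Thus $z-z^{\tau_s}\ge X/10$ on $I$. This excludes $0\in I$, so $I$ has length $1/L$. Since $\ell(v)\ge v_3^2/4$, the integral in \eqref{eq:gap} is at least $X^2/(400L)$. The claim follows.

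\emph{Step 3: the candidate is cheaper.} Lemma~\ref{lem:calibration} with horizon $T$ gives $J_T(u^{\tau_T})\le J_T(u^\infty)$. Since $0\le z^\infty\le z^{\tau_s}$, we have $\ell(y^\infty)\le\ell(y^{\tau_s})$, and therefore
\[
J_s(u^\infty)\le J_s(u^{\tau_s})+\lambda\int_{\tau_s}^\infty|u^\infty|_1\,dt\le J_s(u^{\tau_s})+C\bar h(\tau_s).
\]
Moreover, $\ell(y^\infty)-\frac12\bar x^2+\lambda|u^\infty|_1\le C\bar h$. By \eqref{eq:small} and $\kappa\ge2\gamma$,
\[
J_T(u^{\tau_T})\le V+C\big(\bar h(\tau_s)+\bar h(s)\big)\le V+C_1\eta X^2,
\]
where $C_1$ depends only on $\gamma,L,\lambda$ and continuously on $x_0$. Choosing $\eta\le c_1/(2C_1)$, we conclude that
\begin{equation}\label{eq:strict}
J_T(u)-J_T(u^{\tau_T})\ge\tfrac12c_1\bar x(s)^2>0.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\eta$ from Proposition~\ref{prop:global}.

(i) By \eqref{eq:Psi} and $\Psi_s(\tau_s)\le\lambda$,
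\[
e^{(L-\gamma)(s-\tau_s)}\le De^{\gamma\tau_s},\qquad D=1+2\lambda(L-\gamma)/x_0.
\]
This also holds when $\tau_s>s$. Equivalently,
\begin{equation}\label{eq:taulower}
\tau_s\ge(1-\gamma/L)s-L^{-1}\log D.
\end{equation}
Since $\kappa(1-\gamma/L)=2\gamma$, we get
\[
\bar h(\tau_s)\le D^{\kappa/L}h_0e^{-2\gamma s},\qquad e^{L(s-\tau_s)}\le De^{\gamma s}.
\]
So \eqref{eq:small} holds for every $T$ if $h_0\le h_*:=\eta D^{-1-\kappa/L}$. The unique optimal control is then $u^{\tau_T}$, and $T^*=\tau_T$ as soon as $\tau_T>t_1$. The estimate for $T^*$ follows from \eqref{eq:taulower} and Theorem~\ref{thm:upper}. Integrating \eqref{eq:opt} gives the lower bound on $E$.

Now let $u\ne u^\infty$ be admissible on $(0,\infty)$. If its trajectory satisfies $z\le x/2$ at all times, Lemma~\ref{lem:calibration} gives $J_T(u)-J_T(u^{\tau_T})\ge\int_0^{\tau_T}\ell(y-y^\infty)$ for large $T$. Otherwise \eqref{eq:strict} applies with a fixed $s$. In both cases the difference stays above a positive constant as $T\to\infty$. Since
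\[
J_T(u^{\tau_T})\ge J_{\tau_T}(u^\infty)\longrightarrow J_\infty(u^\infty)<\infty,
\]
we obtain $J_\infty(u)>J_\infty(u^\infty)$.

(ii) Take $h_*=\eta$. Then \eqref{eq:small} follows from $\bar h\le\eta e^{-2\gamma T}$, and $t_1=0$. By \eqref{eq:Psi}, $x_0e^{-\gamma\tau_T}(T-\tau_T)\le2\lambda$. So either $\tau_T\ge T/2$ or $e^{\gamma\tau_T}\ge x_0T/(4\lambda)$. In both cases $T^*=\tau_T\ge\gamma^{-1}\log T-C$, and Theorem~\ref{thm:upper} gives the upper bound. At $t=T^*-1$ we have $E(t)\ge ch_0e^{-\kappa T}\ge ce^{-4\gamma T}$ and $T\le Ce^{\gamma t}$. This proves the last estimate.
\end{proof}

\subsection{Delay under perturbations}

Let $L>\gamma$, $a=L+\gamma$ and $0<\alpha<1-\gamma/L$. Then $(L-\gamma)(1-\alpha)>\gamma\alpha$. In this subsection $\kappa$ denotes a fixed number with
\begin{equation}\label{eq:kappa}
\kappa>\gamma,\qquad(L-\gamma)(1-\alpha)>\kappa\alpha.
\end{equation}
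Put $\Sigma(z,w)=(z-w)_+-(-z-w)_+$ and
\[
f^\circ(y)=\Big(-\gamma x,\ -\kappa h,\ Lz-\frac a2\,\Sigma\big(z,\tfrac{x-h}4\big)-2a\,\Sigma\big(z,\tfrac{x+h}4\big)\Big).
\]
By Lemma~\ref{lem:family}, $f^\circ$ satisfies (H1) and (H2) on $\R^3$. Its third component is odd in $z$. Define the cones
\[
\Cone_-(\delta)=\{h>0,\ |x|,|z|\le\delta h\},\qquad\Cone_+(\delta)=\{x>0,\ |h|,|z|\le\delta x\},
\]
and fix $\beta=1/40$. Since $\Sigma=0$ for $|z|\le w$ and $\Sigma=2z$ for $|z|\le-w$, we have $f^\circ(y)=D_\pm y$ on $\Cone_\pm(2\beta)$, where
\[
D_-=\diag(-\gamma,-\kappa,-\gamma),\qquad D_+=\diag(-\gamma,-\kappa,L).
\]
Thus the effect of a control fades in $\Cone_-$ and can grow in $\Cone_+$.

\begin{proposition}\label{prop:delay}
There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $R\in(0,\infty]$, and let $f=f^\circ+g$ be autonomous and globally Lipschitz. Suppose that $\|g(y)\|\le\varepsilon\|y\|$ on $\Ball_R$, and that $g$ is $\varepsilon$-Lipschitz on each of the sets $\Cone_\pm(2\beta)\cap\Ball_R$. Then $f$ has delay $\alpha$.
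\end{proposition}

\begin{proof}
Every smallness condition on $\varepsilon$ below depends only on $\gamma,L,\alpha,\kappa$. We require $\varepsilon\le\gamma/6$, $2\varepsilon<(\kappa-\gamma)\beta$ and, using \eqref{eq:kappa},
\begin{equation}\label{eq:margin}
(L-\gamma-2\varepsilon)(1-\alpha)>(\kappa+\varepsilon)\alpha.
\end{equation}
The drift $f$ satisfies (H1) on $\Ball_R$ with rate $\gamma-\varepsilon$. Lemma~\ref{lem:turnpike} applies, since its proof does not use the form \eqref{eq:net}. It suffices to treat small $\rho$, chosen independently of $T$. In particular, we assume $K\rho\le1$ and $2\rho<R$. Put
\[
\tau=\alpha T+1,\qquad r=\rho e^{-(\kappa+\varepsilon)\tau}.
\]

\emph{Step 1: a free trajectory from $\Cone_-$ to $\Cone_+$.} Along free trajectories in $\Cone_-(2\beta)\cap\Ball_R$, each ratio $\xi\in\{x/h,z/h\}$ satisfies
\begin{equation}\label{eq:minus}
|\dot\xi-(\kappa-\gamma)\xi|\le2\varepsilon,\qquad\text{and}\qquad|\dot h/h+\kappa|\le\varepsilon.
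\end{equation}
In $\Cone_+(2\beta)\cap\Ball_R$ we have
\begin{equation}\label{eq:plus}
\Big|\frac d{dt}\frac hx+(\kappa-\gamma)\frac hx\Big|\le2\varepsilon,\qquad\Big|\frac d{dt}\frac zx-a\frac zx\Big|\le2\varepsilon,\qquad\Big|\frac{\dot x}x+\gamma\Big|\le\varepsilon.
\end{equation}
For $|\zeta|\le\beta/2$, let $y^\zeta$ be the free trajectory with $y^\zeta(\tau)=r(\beta/2,1,\zeta)$. Reading \eqref{eq:minus} backward in time shows that $y^\zeta\in\Cone_-(\beta)$ and $\|y^\zeta\|\le\rho$ on $[0,\tau]$.

Consider first $g=0$. Choose $S>0$ with $(2/\beta)e^{-(\kappa-\gamma)S}=\beta/2$, so that $h/x=\beta/2$ at time $t_2=\tau+S$. The plane $z=0$ is invariant, so $z$ keeps the sign of $\zeta$. By continuity and oddness, there are $\zeta_0\in(0,\beta/2]$ and $\beta_0>0$ such that $y^\zeta(t_2)\in\Cone_+(\beta/2)$ for $|\zeta|\le\zeta_0$, with $z/x=\pm2\beta_0$ for $\zeta=\pm\zeta_0$. By homogeneity, $\zeta_0$ and $\beta_0$ do not depend on $r$.

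For general $g$, Gronwall's inequality shows that $y^\zeta(t_2)$ moves by at most $C\varepsilon r$, where $C$ depends only on $f^\circ$ and $S$. For small $\varepsilon$, these points therefore lie in the interior of $\Cone_+(\beta)$, have $x\ge cr$, and satisfy $\pm z/x>\beta_0$ for $\zeta=\pm\zeta_0$.

Require also $2\varepsilon<a\beta_0$. By \eqref{eq:plus}, a trajectory can leave $\Cone_+(\beta)$ only through the faces $z/x=\pm\beta$, and it crosses them transversally. The trajectories with $\zeta=\pm\zeta_0$ leave through opposite faces. The parameters whose first exit after $t_2$ is through a given face thus form two disjoint, nonempty, relatively open subsets of $[-\zeta_0,\zeta_0]$. By connectedness, some parameter lies in neither. Its trajectory $\hat y=(\hat x,\hat h,\hat z)$ satisfies
\[
\hat y(t)\in\Cone_+(\beta),\qquad\hat x(t)\ge cre^{-(\gamma+\varepsilon)(t-t_2)}\qquad(t\ge t_2).
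\]
We take $y_0=\hat y(0)$.

\emph{Step 2: the zero control is not optimal.} Let $T$ be so large that $t_2+2\le T$, and take $u=-\delta\mathbf 1_{[t_2,t_2+1]}e_3$. For small $\delta>0$, depending on $T$, its trajectory $y$ stays in $\Cone_+(2\beta)\cap\Ball_R$ on $[t_2,T]$, with $x\ge\hat x/2$. The difference $v=\hat y-y$ solves
\[
\dot v=(D_++N(t))v+\delta\mathbf 1_{[t_2,t_2+1]}e_3,\qquad v(t_2)=0,
\]
for a measurable matrix $N(t)$ of operator norm at most $\varepsilon$.

Since $2\varepsilon<a\beta$, differentiating $v_1/v_3$ and $v_2/v_3$ shows that the homogeneous equation preserves the convex cone $\{|v_1|,|v_2|\le\beta v_3\}$. In that cone, $\dot v_3\ge(L-\varepsilon)v_3$. By Duhamel's formula, $v$ stays in the cone and
\[
v_3(t)\ge\delta e^{(L-\varepsilon)(t-t_2-1)}\qquad(t\ge t_2+1).
\]
By convexity,
\[
\ell(\hat y)-\ell(y)\ge\nabla\ell(y)\cdot v\ge\big(\tfrac12-2\beta-\beta(1+\beta)-2\beta^2\big)xv_3\ge\tfrac14xv_3\ge0.
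\]
Keeping only the integral over $[T-1,T]$, we obtain
\[
J_T(0)-J_T(u)\ge\delta\big(c\rho\,e^{(L-\gamma-2\varepsilon)(T-\tau)-(\kappa+\varepsilon)\tau}-\lambda\big).
\]
By \eqref{eq:margin}, this is positive for large $T$.

\emph{Step 3: no optimal control acts before $\alpha T$.} Let $(y,u)$ be optimal. We use Clarke's maximum principle \cite[Theorem~5.2.1]{clarke}, which holds in normal form because the endpoint is free. It provides an absolutely continuous $p$ with
\[
p(T)=0,\qquad-\dot p\in\partial f(y)^\top p+Qy\quad\text{a.e.},
\]
where $\partial f$ is the generalised Jacobian, such that $u(t)$ minimises $p(t)\cdot w+\lambda|w|_1$ over $|w|_1\le M$ for a.e.\ $t$. In particular, $u=0$ where $\|p\|<\lambda$, and $|u|_1=M$ where $\|p\|>\lambda$.

Let $t_e$ be the smaller of $\tau$ and the first exit time of $y$ from the interior of $\Cone_-(2\beta)$. Lemma~\ref{lem:turnpike} gives $\|y\|\le2\rho$. Before $t_e$, every element of $\partial f(y)$ has the form $D_-+N$ with $\|N\|\le\varepsilon$, and then $\|N^\top\|\le3\varepsilon$. Hence
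\[
\frac d{dt}\|p\|\ge(\gamma-3\varepsilon)\|p\|-\tfrac32\|y\|\ge\frac\gamma2\|p\|-3\rho\qquad\text{a.e.\ on }(0,t_e).
\]
Take $\rho<\gamma\lambda/6$ with $K\rho^2<M$. If $\|p(t)\|\ge\lambda$ at some $t<t_e$, then $\|p\|>\lambda$ on $(t,t_e)$. It follows that $M(t_e-t)\le E(0)<M$. Therefore $u=0$ a.e.\ on $[0,t']$, where $t'=(t_e-1)_+$, and $y(t')=\hat y(t')$.

Gronwall's inequality, Lemma~\ref{lem:turnpike} and \eqref{eq:minus} now give
\[
\|y(t_e)-\hat y(t_e)\|\le CE(t')\le C\|\hat y(t')\|^2\le C\rho\|\hat y(t_e)\|,
\]
with $C$ independent of $\rho$. Since $\hat y(t_e)\in\Cone_-(\beta)$, the point $y(t_e)$ lies in the interior of $\Cone_-(2\beta)$ when $\rho$ is small. Hence $t_e=\tau$, and $u=0$ a.e.\ on $[0,\alpha T]$. By Step 2, $u$ is not the zero control.
\end{proof}

\subsection{Open sets of weights and general activations}

Given $L>\gamma$ and $\alpha<1-\gamma/L$, choose $\gamma<\gamma'<L'<L$ with $\alpha<1-\gamma'/L'$. From now on, $f^\circ$ is built with $(\gamma',L')$ in place of $(\gamma,L)$, and
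\[
\varepsilon=\min\{\varepsilon_0,\ \gamma'-\gamma,\ L-L'\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We represent $f^\circ$ so that no neuron has a kink in the two cones. Put $l=x+h$. In the linear terms of $f^\circ$, write each coordinate as
\[
y_i=(l+y_i)_+-(-l-y_i)_+-l_++(-l)_+.
\]
The third component then has eight neurons. Pad the other two with copies of $l_+$ having outer weight zero.

The argument of every neuron is one of $\pm l$, $\pm(l+y_i)$, $\pm z-(x-h)/4$ and $\pm z-(x+h)/4$. On $\Cone_\pm(2\beta)$, each has modulus at least $\|y\|/8$. A small change of the weights therefore leaves the set of active neurons unchanged on each cone. The new network $f$ is linear there, with matrix within $\varepsilon$ of $D_\pm$. For a small change we also have $\|f(y)-f^\circ(y)\|\le\varepsilon\|y\|$ on $\R^3$. Thus $f$ satisfies (H1) with rate $\gamma'-\varepsilon\ge\gamma$, and Proposition~\ref{prop:delay} applies.
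\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:act}]
(i) Without corners, $\sigma'$ is uniformly continuous on $\R$. Time enters \eqref{eq:net} only as a shift of the argument of $\sigma$. Hence $D_yf(y,t)\to A(t):=D_yf(0,t)$ as $y\to0$, uniformly in $t$. Applying (H1) at $\delta v$, dividing by $\delta$ and letting $\delta\downarrow0$ gives $[v,A(t)v]\le-\gamma\|v\|$.

Choose $R'\le R$ such that $\|D_yf(y,t)-A(t)\|\le\gamma$ on $\Ball_{R'}$ for all $t$. Then (H2) holds on $\Ball_{R'}$ with $L=0$. Let $\rho'$ be admissible for $R'$. By Lemma~\ref{lem:turnpike}, there is $t_0$, independent of $T$ and $y_0$, such that $\|y(t_0)\|\le\rho'$ whenever $T>t_0$. The restriction of $(y,u)$ to $[t_0,T]$ is optimal on that interval, so Theorem~\ref{thm:upper}(i) gives $T^*\le t_0+C$.

(ii) Let $s_0$ be a corner, with left and right slopes $\mu_-\ne\mu_+$. Since $\sigma$ is not constant, there is a point $s_1$ near which $\sigma'$ is continuous and nonzero. Define
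\[
\tilde\sigma(s)=\frac1{\mu_+-\mu_-}\Big(\sigma(s_0+s)-\sigma(s_0)-\frac{\mu_-}{\sigma'(s_1)}\big(\sigma(s_1+s)-\sigma(s_1)\big)\Big).
\]
The function $\tilde\sigma(s)-s_+$ vanishes at $0$, and its Lipschitz constant on $[-\delta,\delta]$ tends to $0$ with $\delta$.

Replace every ReLU in the width-eight representation of $f^\circ$ by $\tilde\sigma$. The result $f$ is an autonomous $\sigma$-network of width at most $17$, because the constants in each component can be collected in one neuron with zero inner weights. The difference $f-f^\circ$ vanishes at $0$ and is $\varepsilon$-Lipschitz on a small ball $\Ball_R$. So $f$ satisfies (H1) and (H2) there with constants $\gamma$ and $L$, and it has delay $\alpha$ by Proposition~\ref{prop:delay}.
\end{proof}

\section{A worked example}\label{sec:example}

For $\gamma=1$ and $L=2$, the system of Theorem~\ref{thm:exact} is
\begin{align*}
\dot x&=-x+u_1,\\
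\dot h&=-4h+u_2,\\
\dot z&=2z+(h-6z)_+-(6z-3x)_++u_3.
\end{align*}
Every free trajectory satisfies $\|y(t)\|\le e^{-t}\|y_0\|$. Take $y_0=(x_0,h_0,h_0/6)$ with $0<x_0\le\lambda/16$ and $0<h_0\le h_*$. For large $T$, the optimal control is $-h_0e^{-4t}e_3$ up to time $T^*$ and zero afterwards. By \eqref{eq:Psi}, $T^*$ solves
\[
\frac{x_0}2\big(e^{T-2T^*}-e^{-T^*}\big)+\frac{h_0}{24}\big(e^{4(T-2T^*)}-e^{-4T^*}\big)=\lambda.
\]
If $\omega$ is the positive root of $x_0\omega/2+h_0\omega^4/24=\lambda$, then
\[
T^*=\tfrac12T-\tfrac12\log\omega+o(1)\qquad(T\to\infty).
\]
The control is thus active for asymptotically half of the horizon. By Theorem~\ref{thm:upper}, no system satisfying (H1)--(H3) globally with these two rates has a larger asymptotic fraction.

In Theorems~\ref{thm:exact}(ii), \ref{thm:robust} and \ref{thm:act}(ii), the initial state depends on $T$. This suffices to test bounds that are uniform over a ball of initial states, such as those of Theorem~\ref{thm:upper}. We have not determined whether a single initial state can serve all horizons in these three statements, or whether dimension three is necessary for Theorem~\ref{thm:exact}.

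\begin{thebibliography}{99}

\bibitem{chen} R.~T.~Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. \emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem{li} Z. Li, K. Liu, L. Liverani and E. Zuazua. Universal approximation of dynamical systems by semiautonomous neural ODEs and applications. \emph{SIAM J. Numer. Anal.}, 64:193--223, 2026.

\bibitem{eg} C. Esteve-Yag\"ue and B. Geshkovski. Sparsity in long-time control of neural ODEs. \emph{Systems Control Lett.}, 172:105452, 2023.

\bibitem{jg} D.~P. Jha and R.~K. George. Turnpike and sparse optimal control for semiautonomous neural ODEs. arXiv:2606.29343, 2026.

\bibitem{ck} E. Casas and K. Kunisch. Stabilization by sparse controls for a class of semilinear parabolic equations. \emph{SIAM J. Control Optim.}, 55:512--532, 2017.

\bibitem{kkr} D. Kalise, K. Kunisch and Z. Rao. Infinite horizon sparse optimal control. \emph{J. Optim. Theory Appl.}, 172:481--517, 2017.

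\bibitem{ak} A. Agrachev and B. Kazandjian. Optimal control for linear systems with $L^1$-norm cost. arXiv:2404.07913, 2024.

\bibitem{oin} Y. Oishi, T. Iwata and M. Nagahara. Infinite-horizon sparse optimal control: solution through a finite-horizon subproblem and its receding-horizon implementation. arXiv:2608.17464, 2026.

\bibitem{ed} R. El Mezegueldy and Z. Dardour. Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness. arXiv:2611.23098, 2026.

\bibitem{abm} A. Agrachev, I. Beschastnyi and M. Motta. Singular extremals of optimal control problems with $L^1$ cost. arXiv:2511.21527, 2025.

\bibitem{chd} F. Cordiano, K. He and B. De Schutter. On the value function of infinite-horizon optimal control of piecewise affine systems. arXiv:2608.19530, 2026.

\bibitem{tz} E. Tr\'elat and E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342, 2025.

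\bibitem{egpz} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin and E. Zuazua. Turnpike in Lipschitz-nonlinear optimal control. \emph{Nonlinearity}, 35:1652--1701, 2022.

\bibitem{bcd} M. Bardi and I. Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, 1997.

\bibitem{dpb} A. Davydov, A.~V. Proskurnikov and F. Bullo. Non-Euclidean contraction analysis of continuous-time neural networks. \emph{IEEE Trans. Automat. Control}, 70, 2025.

\bibitem{man} O.~L. Mangasarian. Sufficient conditions for the optimal control of nonlinear systems. \emph{SIAM J. Control}, 4:139--152, 1966.

\bibitem{waz} T. Wa\.zewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. \emph{Ann. Soc. Polon. Math.}, 20:279--313, 1947.

\bibitem{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

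\end{thebibliography}

\end{document}
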